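# Robust Stability of Cascaded Two-Port Networked Systems with Nonlinear Plant and Controller: An Exact Condition for Recurrent Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain plant and an uncertain controller exchange signals through a cascade of uncertain two-port channels. For linear nominal systems, robust stability is known to be governed by an "arcsine" inequality. We allow any causal nonlinear plant and controller whose nominal loop is well-posed and finite-gain stable. The channels may be discontinuous and non-invertible. The network is robustly finite-gain stable if a planar set determined by the nominal loop is separated from a product of disks determined by the uncertainty bounds. If the nominal loop is recurrent, a weak form of fading memory, this condition is also necessary, and the relative distance between the two sets gives the exact worst-case gain. When the plant or the controller is linear, the condition reduces to the arcsine inequality. When both are nonlinear, examples show that the arcsine inequality is neither sufficient nor necessary.

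## 1 Introduction

When a feedback loop is closed over a sequence of relays, the signal travelling in each direction is distorted and leaks into the opposite direction. Gu and Qiu (2011) modelled such a link as an uncertain two-port network. A networked control system (NCS) then consists of a plant, a controller and $l$ cascaded two-ports with transmission matrices $I+\Delta_k$. The question is how much uncertainty these components can carry at the same time.

Our starting point is Theorem 1 of Zhao, Khong and Qiu (2020). Let $P$ and $C$ be finite-dimensional linear time-invariant (FDLTI) systems, one of them strongly causal, forming a stable loop with stability margin $\beta_0$. Consider all FDLTI plants and controllers within gap distances $r_p$ and $r_c$ of them, and all strongly causal, incrementally stable $\Delta_k$ with $\|\Delta_k\|\le r_k$. Assuming that all perturbed loops are well-posed, their theorem states that the NCS is robustly finite-gain stable if and only if

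$$\sigma:=\arcsin r_p+\arcsin r_c+\sum_{k=1}^l\arcsin r_k<\arcsin\beta_0. \tag{1}$$

The main contribution of this paper is a counterpart of that theorem for nonlinear nominal systems. We associate a set $Z\subset\mathbb C$ with any well-posed stable nominal loop, and a set $W\subset\mathbb C$ with the uncertainty bounds.

- Separation of $Z$ and $W$ implies robust stability. For recurrent loops (Definition 2) it is also necessary, and we obtain the exact worst-case gain (Theorem 1).
- If at least one of $P$ and $C$ is linear, or merely homogeneous, separation is equivalent to (1) (Theorem 2). Without such a hypothesis, both implications can fail (Section 4).
- For recurrent loops, separation is equivalent to one gain inequality with one scaling parameter, whatever the number of channels (Theorem 3).

The sufficiency statement strengthens the earlier one even for FDLTI nominal systems. It requires no incremental stability, strong causality or invertibility of the channels, and no well-posedness of auxiliary loops. In particular, it covers quantizers with bounded relative error. Zhao, Khong and Qiu (2020) left non-invertible devices of this kind for future work.

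The arcsine inequality without channels is due to Qiu and Davison (1992). Zhao, Qiu and Gu (2020) extended it to FDLTI channels, and Zhao, Khong and Qiu (2017) treated nonlinear channels under a surjectivity assumption. Yu, Zhao and Qiu (2021) obtained a version for discrete-time linear time-varying systems, a setting that we do not cover. All these works have a linear nominal loop. For nonlinear loops, Georgiou and Smith (1997) give sufficient conditions in terms of closed-loop gains. Scaled graph separation theorems (Chaffey, Forni & Sepulchre, 2023; Chen, Khong & Sepulchre, 2026) give sufficient conditions by comparing two open-loop systems along a homotopy.

Several of our tools are borrowed. The encoding of two signals by a complex number, and its product rule, come from scaled relative graphs (Ryu, Hannah & Yin, 2022). Destabilization by repeating a bad input goes back to converse small-gain theorems, proved for one uncertain block and a nonlinear system with fading memory (Shamma, 1991; Shamma & Zhao, 1993), and for several blocks and a linear system (Shamma, 1994). The convexity argument for Theorem 3 follows the lossless S-procedure (Megretski & Treil, 1993; see Savkin & Petersen, 1995, for nonlinear systems).

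Section 2 fixes the setting, and Section 3 states the results. Section 4 gives the examples, Section 5 contains the proofs of the theorems, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Open-Loop Stability

Let $\mathcal L_2$ be the real Hilbert space of square-integrable vector signals on $[0,\infty)$, with norm $\|\cdot\|$, and let $\mathcal L_{2e}$ be its extended space. Write $\Gamma_T$ for truncation to $[0,T]$ and $S_\tau$ for delay by $\tau$. The norm and inner product over an interval $J$ carry the subscript $J$, and $\|x\|_T:=\|x\|_{[0,T]}$.

A *system* is a causal operator between extended spaces that maps $0$ to $0$. No continuity is assumed. The gain $\|H\|$ of a system $H$ is the least $\gamma\in[0,\infty]$ such that $\|Hu\|_T\le\gamma\|u\|_T$ for all $u$ and $T$. By causality it equals the gain on $\mathcal L_2$. The system is *stable* if its gain is finite.

### 2.2 Closed-Loop Stability

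For systems $P:\mathcal L_{2e}^m\to\mathcal L_{2e}^p$ and $C:\mathcal L_{2e}^p\to\mathcal L_{2e}^m$, put

$$\mathcal G_P=\{(u,Pu):u\in\mathcal L_{2e}^m\},\qquad \mathcal G'_C=\{(Cv,v):v\in\mathcal L_{2e}^p\}.$$

A *trajectory* is any pair $(x,y)\in\mathcal G_P\times\mathcal G'_C$. It is an *$\mathcal L_2$ trajectory* if $x,y\in\mathcal L_2$.

**Definition 1.** The loop $P\#C$ is *well-posed* if each $e\in\mathcal L_{2e}^{m+p}$ equals $x-y$ for exactly one trajectory, and this trajectory depends causally on $e$. We call it the *response* to $e$ and write $x=\Pi e$. The loop is *stable* if it is well-posed and $\Pi$ is stable. Its *margin* is then $\beta_0=\|\Pi\|^{-1}$.

Up to a sign convention, $\Pi$ is the parallel projection of Doyle, Georgiou and Smith (1993). For FDLTI systems it is the Gang of Four matrix, and $\beta_0$ is the margin in (1).

The next property is used only for converse statements. It says that after a transient and a suitable wait, an experiment can be repeated with nearly its original outcome.

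**Definition 2.** A stable loop is *recurrent* if, for all $t\ge0$, all $T,\epsilon>0$, and all $e,f\in\mathcal L_2$ vanishing after $t$ and $T$ respectively, there is $\tau\ge t$ such that

$$\|\Pi(e+S_\tau f)-S_\tau\Pi f\|_{[\tau,\tau+T]}<\epsilon. \tag{2}$$

Every stable linear loop that is time-invariant or periodic is recurrent, whatever its state dimension. Indeed, when $\tau$ is a multiple of the period, the left side of (2) equals $\|\Pi e\|_{[\tau,\tau+T]}$, which tends to zero.

A stable loop is also recurrent if $\Pi$ has a realization $\dot\xi=F(\xi,e)$, $x=H(\xi,e)$, $\xi(0)=0$, where $F$ and $H$ are globally Lipschitz and every unforced solution tends to zero. In that case $\xi(\tau)\to0$, and (2) follows from Grönwall's inequality.

### 2.3 Gap Metric and Graph Neighborhoods

For FDLTI systems, the gap $\delta(P,\tilde P)$ is the norm of the difference of the orthogonal projections onto their $\mathcal L_2$ graphs. We need a neighborhood that contains the gap ball and also makes sense around a nonlinear system.

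Let $\mathcal G$ be a graph or an inverse graph. For $x\in\mathcal G$, define

$$|x|_{\mathcal G,T}=\inf\{\|\hat x\|:\hat x\in\mathcal G\cap\mathcal L_2,\ \Gamma_T\hat x=\Gamma_Tx\}.$$

This is at least $\|x\|_T$. It is finite for both graphs of a stable loop, by Lemma 1 below.

**Definition 3.** The neighborhood $\mathcal N(\mathcal G,r)$ consists of all $v\in\mathcal L_{2e}$ such that, for every $T>0$ and $r'>r$, some $x\in\mathcal G$ satisfies

$$\|v-x\|_T\le r'\,|x|_{\mathcal G,T}. \tag{3}$$

**Proposition 1.** *Let $0\le r<1$.*

*(a) If $\Delta$ is a system with $\|\Delta\|\le r$, then $(I+\Delta)\mathcal G\subset\mathcal N(\mathcal G,r)$.*

*(b) If $P$ and $\tilde P$ are FDLTI and $\delta(P,\tilde P)\le r$, then $\mathcal G_{\tilde P}\subset\mathcal N(\mathcal G_P,r)$. The same holds for inverse graphs.*

The proof is in Appendix A.

## 3 Main Results: Robust Networked Stability

Throughout, $r_p,r_1,\dots,r_l,r_c\in[0,1)$.

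### 3.1 Two-Port Relations as Communication Channels

A *channel of radius $r$* is any relation between a plant-side signal $b\in\mathcal L_{2e}^{m+p}$ and a controller-side signal $a\in\mathcal L_{2e}^{m+p}$ such that all related pairs satisfy

$$\|a-b\|_T\le r\|b\|_T\quad\text{for all }T>0. \tag{4}$$

The transmission model $a=(I+\Delta)b$ with $\|\Delta\|\le r$ is one example. Another is a link quantized in both directions: $b=(Qv,v')$ and $a=(v,Qv')$, where $|Q(s)-s|\le\delta|s|$ and $\delta<1/2$. This link has radius $\delta/(1-\delta)$ and need not have a transmission matrix.

### 3.2 Graph Analysis of the Cascaded NCS

An *admissible NCS* consists of a plant $\tilde P$ with $\mathcal G_{\tilde P}\subset\mathcal N(\mathcal G_P,r_p)$, a controller $\tilde C$ with $\mathcal G'_{\tilde C}\subset\mathcal N(\mathcal G'_C,r_c)$, and channels of radii $r_1,\dots,r_l$.

These components meet at junctions $k=0,\dots,l$. Junction $k$ has a plant-side signal $a_k$, a controller-side signal $b_k$ and a disturbance $d_k$. A *solution* is a family of signals in $\mathcal L_{2e}$ such that

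$$a_0\in\mathcal G_{\tilde P},\qquad b_l\in\mathcal G'_{\tilde C},\qquad a_k-b_k=d_k\quad(0\le k\le l),$$

and channel $k$ relates $b_{k-1}$ to $a_k$ for $1\le k\le l$. The NCS is *well-posed* if every choice of disturbances determines a unique solution, causally.

**Definition 4.** The NCS is *stable* if there is $\gamma<\infty$ such that all solutions satisfy

$$\sum_k(\|a_k\|_T+\|b_k\|_T)\le\gamma\sum_k\|d_k\|_T\quad\text{for all }T.$$

Its *gain at junction $k$* is the least $\gamma_k\in[0,\infty]$ such that $\|a_k\|_T\le\gamma_k\|d_k\|_T$ for all $T$ and all solutions with $d_i=0$ for $i\ne k$.

For a well-posed NCS this is ordinary finite-gain stability. In general it bounds every solution that exists and makes no existence claim.

For vectors $x\neq0$ and $y$ in a real Hilbert space, let $\theta(x,y)\in[0,\pi]$ be their angle, and put

$$z(x,y)=\frac{\|y\|}{\|x\|}e^{j\theta(x,y)},\qquad z(x,0)=0.$$

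Then $|z(x,y)-\alpha|=\|y-\alpha x\|/\|x\|$ for real $\alpha$. Let $D(r)=\{\lambda\in\mathbb C:|\lambda-1|\le r\}$. With products and inverses of sets taken elementwise, define

$$Z=\{z(x,y):(x,y)\text{ is an }\mathcal L_2\text{ trajectory of }P\#C,\ x\ne0\},$$

$$W=D(r_p)D(r_1)\cdots D(r_l)D(r_c)^{-1},$$

$$\beta=\inf_{z\in Z,\ w\in W}\Big|1-\frac zw\Big|=\min_{w\in W}\frac{\operatorname{dist}(w,Z)}{|w|}. \tag{5}$$

The set $W$ is compact, is symmetric about the real axis, and omits $0$. Boundaries of such products are described by Farouki and Pottmann (2002). By (5), $\beta$ is continuous in the radii, and it equals $\operatorname{dist}(1,Z)=\beta_0$ when they all vanish.

### 3.3 Main Theorem: Robust Stability Condition

**Theorem 1.** *Let $P\#C$ be stable.*

*(a) If $\beta>0$, all admissible NCSs are stable with a common bound $\gamma$, and they satisfy $\gamma_k\le1/\beta$ for every $k$.*

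*(b) Suppose that $P\#C$ is also recurrent. For each $k$ there is a well-posed admissible NCS with $\gamma_k=1/\beta$, where $1/0=\infty$. It has the form*

$$\mathcal G_{\tilde P}=(I+\Delta_p)\mathcal G_P,\qquad \mathcal G'_{\tilde C}=(I+\Delta_c)\mathcal G'_C,\qquad a_i=(I+\Delta_i)b_{i-1}, \tag{6}$$

*with linear, possibly time-varying, strongly causal perturbations whose gains are at most the respective radii.*

*Consequently, for a recurrent loop, every admissible NCS is stable if and only if*

$$\overline Z\cap W=\emptyset. \tag{7}$$

Call a system $H$ *homogeneous* if $H(\kappa u)=\kappa Hu$ for all real $\kappa$. Every linear system is homogeneous.

**Theorem 2.** *Let $P\#C$ be stable, and let $P$ or $C$ be homogeneous. Then*

$$\beta=\begin{cases}\sin(\arcsin\beta_0-\sigma),&\sigma<\arcsin\beta_0,\\ 0,&\text{otherwise.}\end{cases}$$

*Thus (1) implies stability of every admissible NCS, and the converse holds if the loop is recurrent.*

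With Proposition 1, this contains the sufficiency half of the theorem of Zhao, Khong and Qiu (2020). Our converse applies to many more nominal loops than theirs. It uses time-varying perturbations, whereas theirs uses FDLTI ones.

In the fully nonlinear case, one can test (7) without finding all of $Z$.

**Theorem 3.** *Let $P\#C$ be stable. Condition (7) holds if there are $\alpha>0$ and $\rho>\max_{w\in W}|w-\alpha|$ such that*

$$\|y-\alpha x\|\ge\rho\|x\|\quad\text{for all }\mathcal L_2\text{ trajectories }(x,y). \tag{8}$$

*If the loop is recurrent, the converse holds as well.*

The set $\alpha\mathcal G_P$ is the graph of the rescaled plant $u\mapsto\alpha P(u/\alpha)$. So (8) is the gain bound $\alpha/\rho$ on the finite-energy trajectories of this plant in feedback with $C$.

For a simple consequence, note the elementary inclusions

$$D(r)D(s)\subset D\big((1+r)(1+s)-1\big),\qquad D(r)^{-1}\subset D\big(r/(1-r)\big), \tag{9}$$

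the second for $r<1$. Taking $\alpha=1$ gives the sufficient condition

$$\frac{1+r_p}{1-r_c}\prod_{k=1}^l(1+r_k)<1+\beta_0, \tag{10}$$

which is a small-gain estimate of the kind used by Georgiou and Smith (1997).

**Remark 1.** Recurrence cannot simply be deleted from Theorem 1(b). Take $C=0$, $K>0$, and $(Pu)(t)=Ku(t-1)$ for $1\le t\le2$, with zero output at other times. Let $l=1$ and $r_p=r_c=0$. By Theorem 2, $\beta=0$ once $r_1\ge\beta_0=(1+K^2)^{-1/2}$.

For any solution, however, $x=a_0$ and $e=a_0-b_1$ satisfy $\|e\|_T\le r_1\|x\|_T+2\|d_0\|_T+\|d_1\|_T$. Also $\|x\|_T\le\|e\|_T$ for $T\le1$, and $\|x\|_T\le\|e\|_T+K\|x\|_{[0,1]}$ for $T\geq1$. Hence the NCS is stable for every $r_1<1$.

## 4 Example: Failure of the Arcsine Condition

Fix $0<\mu<1/2$ and $0<\epsilon\le1-2\mu$, and put $\lambda=(1+\mu)(1+\epsilon)<2$. Take $m=2$ and $p=1$, and identify $\mathbb R^2$ with $\mathbb C$.

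Let $\phi(s)=\max\{0,1-|s|/\epsilon\}$. Let $\psi:[0,1]\to\mathbb C$ be a Lipschitz path that runs along the real axis from $0$ to $2-\lambda$, and then along a semicircle centered at $1$ to $\lambda$. With $u(t)=0$ for $t<0$, define

$$(Pu)(t)=\phi(u(t-1)-1),\qquad (Cv)(t)=\psi\big(\phi(v(t)-\lambda)\big).$$

Both systems are time-invariant and incrementally stable.

**Proposition 2.** *This loop is stable and recurrent, and $\beta_0\ge\mu$.*

The proof is in Appendix B. Below we take $r_p=r_c=0$. We use the trajectory $(x,y)$ generated by $u\equiv1$ and $v\equiv\lambda$. It has $y\equiv(\lambda,\lambda)$, and $x(t)=(1,1)$ for $t\ge1$.

*The arcsine condition is not sufficient.* Let the channels be constant scalar gains with product $\lambda$. Then $a_0=x$, $b_0=y/\lambda$ gives a solution whose only disturbance, $d_0$, vanishes after time $1$. Since $a_0\notin\mathcal L_2$, the NCS is unstable. For $\mu=0.43$, $\lambda=1.44$, $l=2$ and $r_1=r_2=0.2$, this happens although

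$$\sigma<0.403<0.444<\arcsin\beta_0 .$$

More generally, $\epsilon$ can be arbitrarily small. So whenever $\prod_k(1+r_k)>1+\mu$, some loop with margin at least $\mu$ is destabilized. In this range the threshold in (10) cannot be raised using only a lower bound on the margin.

*The arcsine condition is not necessary.* Keep $\mu=0.43$ and $\lambda=1.44$, but exchange the plant and the controller. Up to a permutation of coordinates, this exchanges $x$ and $y$ in every trajectory. The new loop is stable, and the trajectory above shows that its margin is at most $1-1/\lambda$. For $r_1=r_2=0.16$,

$$\sigma>0.321>0.311>\arcsin(1-1/\lambda),$$

so (1) fails. By Proposition 2, each nonzero point of the new set $Z$ satisfies $|1-1/z|\ge0.43$. By (9), each $w\in W$ satisfies $|1-1/w|\le0.84^{-2}-1<0.42$. Hence (7) holds, and every admissible NCS is stable.

## 5 Derivation of the Main Results

The nominal loop is stable throughout this section.

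### 5.1 Continuations, Chains and Repetitions

**Lemma 1.** *For every trajectory $(x,y)$ and every $T>0$, there is an $\mathcal L_2$ trajectory $(\hat x,\hat y)$ that equals $(x,y)$ on $[0,T]$ and satisfies $\hat x=\hat y$ after $T$.*

*Proof.* Take the response to $\Gamma_T(x-y)$. It agrees with $(x,y)$ on $[0,T]$ by causality and lies in $\mathcal L_2$ by stability. ∎

In particular, both graphs contain nonzero elements of $\mathcal L_2$. Since $(x,0)$ is a trajectory for every $x\in\mathcal G_P$, we have $0\in Z$ and $\beta\le1$.

For nonzero vectors $v,v'$ and $r<1$,

$$z(v,v')\in D(r)\iff\|v'-v\|\le r\|v\|,\qquad z(v,v')\in D(r)^{-1}\iff\|v'-v\|\le r\|v'\|. \tag{11}$$

The next lemma is the product rule of Ryu et al. (2022), stated for individual vectors.

**Lemma 2.** *Let each of $A_1,\dots,A_N$ have the form $D(r)$ or $D(r)^{-1}$ with $r<1$. If nonzero vectors $v_0,\dots,v_N$ satisfy $z(v_{i-1},v_i)\in A_i$ for all $i$, then $z(v_0,v_N)\in A_1\cdots A_N$.*

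*Proof.* Write $z(v_{i-1},v_i)=\rho_ie^{j\theta_i}$ with $\theta_i\in[0,\pi]$. The triangle inequality for angles gives $\theta(v_0,v_N)=\nu\sum_i\theta_i$ for some $\nu\in[0,1]$. Hence $z(v_0,v_N)=\prod_i\rho_ie^{j\nu\theta_i}$. For each $\rho>0$, the function $|1-\rho e^{\pm j\theta}|$ is nondecreasing on $[0,\pi]$. Therefore $\rho_ie^{j\nu\theta_i}\in A_i$. ∎

Define the *Gram triple* $g(x,y)=(\|x\|^2,\langle x,y\rangle,\|y\|^2)$, and let $g_J$ be its analogue on an interval $J$. For $x\ne0$ and $z=z(x,y)$, we have $g(x,y)=\|x\|^2(1,\operatorname{Re}z,|z|^2)$, and $z$ is a continuous function of this triple.

**Lemma 3.** *Let the loop be recurrent, and let $(x^0,y^0)$ be an $\mathcal L_2$ trajectory. Given any trajectory, $t\ge0$ and $\epsilon>0$, there are an $\mathcal L_2$ trajectory $(x,y)$ agreeing with the given one on $[0,t]$, and a bounded interval $J\subset[t,\infty)$ of length at least $1$, such that*

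$$x=y\ \text{ on }(t,\infty)\setminus J,\qquad |g_J(x,y)-g(x^0,y^0)|<\epsilon.$$

*Proof.* Choose $T\ge1$ with $|g_{[0,T]}(x^0,y^0)-g(x^0,y^0)|<\epsilon/2$. Let $e$ be the input of the given trajectory truncated at $t$, and let $f=\Gamma_T(x^0-y^0)$. Take the response to $e+S_\tau f$, with $J=[\tau,\tau+T]$. On $J$ we have $x-S_\tau x^0=y-S_\tau y^0$. By (2), a suitable $\tau\ge t$ makes this difference arbitrarily small. ∎

We call $J$ a *window* of accuracy $\epsilon$.

### 5.2 Proof of the Main Theorem

*Proof of Theorem 1(a).* Choose $r_p'\in(r_p,1)$ and $r_c'\in(r_c,1)$ so close to $r_p$ and $r_c$ that the corresponding set $W'$ and number $\beta'$ satisfy $\beta'>0$.

Fix a solution and a horizon $T$. By Definition 3 there is a nominal trajectory $(x,y)$ with

$$\|a_0-x\|_T\le r_p'|x|_{\mathcal G_P,T},\qquad \|b_l-y\|_T\le r_c'|y|_{\mathcal G'_C,T}.$$

Take $(\hat x,\hat y)$ from Lemma 1, and let $h=(I-\Gamma_T)\hat x=(I-\Gamma_T)\hat y$. Append this same tail to every junction signal:

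$$\hat a_i=\Gamma_Ta_i+h,\qquad \hat b_i=\Gamma_Tb_i+h.$$

The tail cancels in differences and can only increase norms. Thus

$$\begin{aligned}
\|\hat a_0-\hat x\|&\le r_p'\|\hat x\|,&\qquad \|\hat a_i-\hat b_{i-1}\|&\le r_i\|\hat b_{i-1}\|,\\
\|\hat b_l-\hat y\|&\le r_c'\|\hat y\|,&\qquad \|\hat a_i-\hat b_i\|&=\|d_i\|_T.
\end{aligned}\tag{12}$$

The extended signals need not solve the NCS equations. We use only (12).

*Claim.* Suppose that $\|d_i\|_T\le\eta_i\|\hat a_i\|$ for all $i$, where $\eta_i\ge0$ and $\eta:=\prod_i(1+\eta_i)-1<\beta'$. Then the whole chain $\hat x,\hat a_0,\hat b_0,\dots,\hat a_l,\hat b_l,\hat y$ vanishes.

Indeed, all radii and all $\eta_i$ are less than $1$, so adjacent members of the chain vanish together. If none vanishes, then (9), (11) and Lemma 2 give $z(\hat x,\hat y)\in W'D(\eta)$. Since $z(\hat x,\hat y)\in Z$, this implies $\beta'\le\eta$, a contradiction.

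If $d_i=0$ for $i\ne k$, the claim excludes $\|d_k\|_T<\beta'\|\hat a_k\|$. Hence $\beta'\|a_k\|_T\le\|d_k\|_T$. Letting $r_p'\downarrow r_p$ and $r_c'\downarrow r_c$ gives $\gamma_k\le1/\beta$.

For general disturbances, keep $r_p'$ and $r_c'$ fixed, and choose $\eta_*>0$ with $(1+\eta_*)^{l+1}-1<\beta'$. By the claim, some $k$ satisfies $\eta_*\|\hat a_k\|\le\|d_k\|_T$. Move along the chain from $\hat a_k$ in either direction. By (12), each step either multiplies the norm by at most $1/(1-r)$, where $r$ is the radius of that step, or increases it by at most one of the $\|d_i\|_T$. Every member is therefore bounded by a constant times $\sum_i\|d_i\|_T$. The constant does not depend on the NCS, the solution or $T$. ∎

**Remark 2.** The proof uses one horizon at a time. Suppose that $\tilde P$ and $\tilde C$ lie within $r_p$ and $r_c$ of the nominal systems in the directed nonlinear gap of Georgiou and Smith (1997),

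$$\vec\delta(P,\tilde P)=\limsup_{T\to\infty}\ \sup_{v\in\mathcal G_{\tilde P}}\ \inf_{x\in\mathcal G_P}\frac{\|v-x\|_T}{\|x\|_T},$$

where signals vanishing on $[0,T]$ are excluded. Then (3) holds for all large $T$. For a well-posed NCS with disturbances in $\mathcal L_2$, let $T\to\infty$ and then use causality. This gives the conclusions of (a) for these uncertainty sets too.

*Proof of Theorem 1(b).* If $\beta=1$, take all perturbations to be zero. Then $\gamma_k=\|\Pi\|\ge1$, and equality follows from (a). Assume from now on that $\beta<1$. We first construct a solution, and then perturbations that generate it.

*Step 1: signals on one window.* Fix $\eta\in(\beta,1)$. Choose an $\mathcal L_2$ trajectory $(x^0,y^0)$ with $x^0\neq0$, and $w=\lambda_p\lambda_1\cdots\lambda_l/\lambda_c$ with $\lambda_i\in D(r_i)$, such that

$$|1-z(x^0,y^0)/w|<\eta.$$

Then $y^0\ne0$. Moving each $\lambda_i$ slightly towards $1$, we may assume $|\lambda_i-1|\le\nu r_i$ for some $\nu\in(0,1)$ and all $i\in\{p,1,\dots,l,c\}$.

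Given a nominal trajectory $(x,y)$, we assign junction signals in one of two ways. In both, $b_i=a_i$ for $i\ne k$.

- *Idle.* Put $a_i=x$ for $i\le k$, $a_i=y$ for $i>k$, and $b_k=y$.
- *Active*, on an interval $J$ with $\|x\|_J>0$. Let $z_J=z(x|_J,y|_J)$. Using a plane that contains $x|_J$ and $y|_J$, choose a real-linear map $V:\mathbb C\to\mathcal L_2(J)$ with
 $$V(1)=x|_J,\qquad V(z_J)=y|_J,\qquad \|V(\xi)\|_J=|\xi|\,\|x\|_J\quad(\xi\in\mathbb C).$$
 Let $\zeta=z_J/w$ and $\pi_i=\lambda_p\lambda_1\cdots\lambda_i$, with $\pi_0=\lambda_p$. Put $a_i=V(\pi_i)$ for $i\le k$, $a_i=V(\zeta\pi_i)$ for $i>k$, and $b_k=V(\zeta\pi_k)$.

The perturbation $\Delta_i$ must map $s_i$ to $o_i$, where

$$(s_p,o_p)=(x,a_0-x),\qquad (s_c,o_c)=(y,b_l-y),$$

$$(s_i,o_i)=(b_{i-1},a_i-b_{i-1})\quad(1\le i\le l).$$

In the idle assignment, each $s_i$ is $x$ or $y$, each $o_i$ is zero, and $d_k=x-y$. In the active assignment, using $\zeta\pi_l=z_J\lambda_c$ for the index $c$, we obtain

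$$\|o_i\|_J=|\lambda_i-1|\,\|s_i\|_J,\qquad \|d_k\|_J=|1-\zeta|\,\|a_k\|_J. \tag{13}$$

The active values of $\|s_i\|_J$, $\|a_k\|_J$ and $|1-\zeta|$ depend continuously on $g_J(x,y)$. At $g(x^0,y^0)$, the first two are positive and the third is less than $\eta$. Hence there are $\epsilon,c_0,c_1>0$ such that any windows $J,J'$ of accuracy $\epsilon$ satisfy $\|x\|_J,\|y\|_J\ge c_0$ and, under the active assignment,

$$\|a_k\|_J\ge c_0,\qquad c_0\le\|s_i\|_J\le c_1,\qquad \nu\|s_i\|_{J'}\le\|s_i\|_J,\qquad |1-\zeta|\le\eta. \tag{14}$$

*Step 2: one epoch.* Suppose that the trajectory and the junction signals have been fixed on $[0,t]$. Choose an integer $M$ with $Mc_0^2\ge c_1^2$. Apply Lemma 3 successively $M+N$ times, first from $t$ and then from the end of each preceding window.

Let $J_0$ run from $t$ to the end of the $M$th window. Let $J_1,\dots,J_N$ be the remaining windows, and let $t'$ be the end of $J_N$. Use the active assignment on $J_1,\dots,J_N$ and the idle assignment on the rest of $[t,t']$.

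The first $M$ windows give $\|s_i\|_{J_0}\ge c_1$. Therefore (13) and (14) yield

$$\|o_i\|_{J_n}\le r_i\|s_i\|_{J_{n-1}},\qquad n=1,\dots,N. \tag{15}$$

Between consecutive intervals $J_{n-1}$ and $J_n$ we have $x=y$, and so $d_k=0$. Thus

$$\|d_k\|_{t'}^2\le E+\eta^2\|a_k\|_{t'}^2,\qquad \|a_k\|_{t'}^2\ge Nc_0^2,$$

where $E$ is the energy of $d_k$ up to the end of $J_0$. As $E$ does not depend on $N$, and $2\eta-\beta>\eta$, we can choose $N$ such that

$$\|d_k\|_{t'}\le(2\eta-\beta)\|a_k\|_{t'}. \tag{16}$$

*Step 3: the perturbations.* Starting at $t=0$, concatenate epochs for a sequence $\eta\downarrow\beta$. Each epoch contains finitely many windows and lasts at least one time unit. This defines signals on $[0,\infty)$, and $(x,y)$ is a trajectory because $P$ and $C$ are causal. Define

$$\Delta_if=\sum_{(J,J')}\frac{\langle f,s_i\rangle_J}{\|s_i\|_J^2}\,o_i\mathbf 1_{J'},$$

where the sum runs over the pairs $(J_{n-1},J_n)$ of all epochs. The intervals $J$ have disjoint interiors, and so do the intervals $J'$. By (15) and the Cauchy–Schwarz inequality, $\|\Delta_i\|\le r_i$. Since $o_i$ vanishes outside the active windows, $\Delta_is_i=o_i$.

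The endpoints of all these intervals form a sequence $0=t_0<t_1<\cdots\to\infty$. The output of $\Delta_i$ on $[0,t_{n+1}]$ depends only on its input on $[0,t_n]$. Inputs that agree up to any given time therefore produce outputs that agree up to a strictly later time. This implies strong causality in the sense used by Zhao, Khong and Qiu (2020).

Solving successively on the intervals $[t_n,t_{n+1}]$ shows that the first two sets in (6) are the graph and inverse graph of causal systems. The NCS is admissible by Proposition 1(a). For arbitrary disturbances, its equations give

$$x-y=\sum_{i=0}^l d_i-\Delta_px-\sum_{i=1}^l\Delta_ib_{i-1}+\Delta_cy .$$

On $[t_n,t_{n+1}]$, all perturbation terms are already known from the past. Nominal well-posedness then determines $(x,y)$ uniquely and causally, and with it all junction signals. So the NCS is well-posed.

The constructed signals solve this NCS with $d_i=0$ for $i\ne k$. By (16), $\gamma_k\ge1/\beta$. When $\beta>0$, part (a) gives equality. Finally, $\beta>0$ is equivalent to (7), because $W$ is compact and omits $0$. ∎

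### 5.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By homogeneity, $Z$ is invariant under positive scaling and under $z\mapsto-\bar z$. It contains nonzero points by Lemma 1. Let $\varphi\in[0,\pi/2]$ be the infimum of their arguments. All their arguments lie in $[\varphi,\pi-\varphi]$, and $\overline Z$ contains the ray of argument $\varphi$. Hence $\beta_0=\operatorname{dist}(1,Z)=\sin\varphi$.

The arguments of $D(r)$, and those of $D(r)^{-1}$, fill $[-\arcsin r,\arcsin r]$. So the arguments of $W$ fill $[-\sigma,\sigma]$ modulo $2\pi$. If $\sigma\ge\varphi$, then $W$ meets the ray and $\beta=0$.

If $\sigma<\varphi$, each nonzero quotient $z/w$ has argument in $[\varphi-\sigma,\pi-\varphi+\sigma]$. Thus $|1-z/w|\ge\sin(\varphi-\sigma)$, which also holds for $z=0$. Equality occurs for some $w$ of argument $\sigma$ and a suitable $z\in\overline Z$ on the ray. ∎

*Proof of Theorem 3.* Inequality (8) says that $|z-\alpha|\ge\rho$ on $Z$, which implies (7).

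Conversely, let the loop be recurrent and fix $0<\eta<\eta'<\beta$. Put

$$K_\eta=\{s(1,\operatorname{Re}z,|z|^2):s>0,\ z\in WD(\eta)\}.$$

Consider chains of nonzero vectors in real Hilbert spaces that satisfy (11), with one link for each factor of $WD(\eta)$. The Gram triples of their endpoints form exactly $K_\eta$. One inclusion is Lemma 2. The other follows by taking scaled partial products in $\mathbb C=\mathbb R^2$. Orthogonal direct sums preserve the inequalities in (11), so $K_\eta$ is a convex cone. It contains $(1,1,1)$. The same holds for $K_{\eta'}$.

Let $K$ be the convex cone generated by the Gram triples of $\mathcal L_2$ trajectories. We claim that $K\cap K_\eta=\emptyset$. Suppose instead that a finite sum $g_0=\sum_i\kappa_i\,g(x^i,y^i)$, with $\kappa_i>0$, lies in $K_\eta$. Since $WD(\eta')$ is a neighborhood of $WD(\eta)$, every Gram triple close enough to $g_0$ lies in $K_{\eta'}$.

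Approximate the $\kappa_i$ by positive rationals $n_i/N$. Starting from the zero trajectory, use Lemma 3 to repeat the $i$th trajectory $n_i$ times, on successive windows. The resulting $\mathcal L_2$ trajectory has $x=y$ outside the windows. Hence

$$g(x,y)=Ng_1+s(1,1,1),$$

where $s\ge0$ and $g_1$ is a Gram triple that can be made arbitrarily close to $g_0$. It follows that $g(x,y)\in K_{\eta'}$. Then $Z$ meets $WD(\eta')$, which contradicts $\eta'<\beta$ and proves the claim.

By separation in $\mathbb R^3$, some nonzero linear functional is nonnegative on $K$ and nonpositive on $K_\eta$. Write its value at $(1,\operatorname{Re}z,|z|^2)$ as

$$q(z)=q_0-2q_1\operatorname{Re}z+q_2|z|^2.$$

The trajectories $(0,y)$ show that $q_2\ge0$, so $q$ is convex. It is nonnegative on $Z$ and nonpositive on the neighborhood $WD(\eta)$ of $W$. If $q$ vanished at a point of $W$, convexity would force it to vanish nearby, and hence everywhere. So $q<0$ on $W$.

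Since $W$ is compact, we can increase $q_2$ slightly while keeping $q<0$ on $W$ and $q\ge0$ on $Z$. Then $\{q<0\}$ is an open disk with a real center $\alpha$ and radius $\rho$. It contains $W$ and misses $Z$, which gives (8). As it contains $1$ but not $0$, we have $\alpha>0$. ∎

## 6 Conclusions and Future Work

For a recurrent nonlinear loop, the number $\beta$ in (5) determines both robust stability of the two-port NCS and its worst-case gain at every junction. For any stable loop, $\beta>0$ still guarantees robust stability. If the plant or the controller is homogeneous, only the arguments of $Z$ and $W$ matter, and the arcsine inequality results. In general, the changes of amplitude along the cascade matter as well.

This paper does not give an exact condition for loops that are not recurrent. It also leaves open the design of a controller that maximizes $\beta$ for a given nonlinear plant. The scaled gain inequality (8) is a possible starting point for that problem.

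## References

Chaffey, T., Forni, F., & Sepulchre, R. (2023). Graphical nonlinear system analysis. *IEEE Trans. Automat. Contr., 68*.

Chen, C., Khong, S. Z., & Sepulchre, R. (2026). Scaled relative graph separation for unbounded nonlinear systems. arXiv:2611.29657.

Doyle, J. C., Georgiou, T. T., & Smith, M. C. (1993). The parallel projection operators of a nonlinear feedback system. *Systems & Control Letters, 20*.

Farouki, R. T., & Pottmann, H. (2002). Exact Minkowski products of N complex disks. *Reliable Computing, 8*.

Georgiou, T. T. (1988). On the computation of the gap metric. *Systems & Control Letters, 11*.

Georgiou, T. T., & Smith, M. C. (1997). Robustness analysis of nonlinear feedback systems: An input-output approach. *IEEE Trans. Automat. Contr., 42*.

Gu, G., & Qiu, L. (2011). A two-port approach to networked feedback stabilization. *Proc. IEEE Conf. Decision and Control*, 2387–2392.

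Megretski, A., & Treil, S. (1993). Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems, Estimation, and Control, 3*.

Qiu, L., & Davison, E. J. (1992). Feedback stability under simultaneous gap metric uncertainties in plant and controller. *Systems & Control Letters, 18*.

Ryu, E. K., Hannah, R., & Yin, W. (2022). Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry. *Mathematical Programming, 194*.

Savkin, A. V., & Petersen, I. R. (1995). Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty. *IEEE Trans. Automat. Contr., 40*.

Shamma, J. S. (1991). The necessity of the small-gain theorem for time-varying and nonlinear systems. *IEEE Trans. Automat. Contr., 36*.

Shamma, J. S. (1994). Robust stability with time-varying structured uncertainty. *IEEE Trans. Automat. Contr., 39*.

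Shamma, J. S., & Zhao, R. (1993). Fading-memory feedback systems and robust stability. *Automatica, 29*.

Yu, T., Zhao, D., & Qiu, L. (2021). Networked robust stability for LTV systems with simultaneous uncertainties in plant, controller, and communication channels. *SIAM J. Control Optim., 59*.

Zhao, D., Khong, S. Z., & Qiu, L. (2017). Stabilization of cascaded two-port networked systems against nonlinear perturbations. *Proc. IEEE Conf. Decision and Control*, 1042–1045.

Zhao, D., Khong, S. Z., & Qiu, L. (2020). Stabilization of cascaded two-port networked systems with simultaneous nonlinear uncertainties. arXiv:2008.02152.

Zhao, D., Qiu, L., & Gu, G. (2020). Stabilization of two-port networked systems with simultaneous uncertainties in plant, controller, and communication channels. *IEEE Trans. Automat. Contr., 65*.

## Appendix A. Proof of Proposition 1

Part (a) follows from $\|\Delta x\|_T\le r\|x\|_T$ and $\|x\|_T\le|x|_{\mathcal G,T}$.

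For (b), let $G$ and $\tilde G$ be the graph symbols given by normalized right coprime factorizations of $P$ and $\tilde P$. They are causal isometries from $\mathcal L_2$ onto the $\mathcal L_2$ graphs, and their upper blocks have proper inverses. The formula of Georgiou (1988) states that $\delta(P,\tilde P)$ is the larger of $\inf_{Q\in\mathcal H_\infty}\|G-\tilde GQ\|_\infty$ and the same quantity with $G$ and $\tilde G$ exchanged.

Given $r'\in(r,1)$, choose $Q$ so that $E=\tilde GQ-G$ has norm at most $r'$. Averaging $Q(s)$ with $\overline{Q(\bar s)}$, we may take $Q$ real. Regard all these matrices as operators on $\mathcal L_2$. Then $G^*\tilde GQ=I+G^*E$ is invertible. Also, $G^*$ is injective on $\tilde G\mathcal L_2$, because $\delta(P,\tilde P)<1$. Hence every element of $\tilde G\mathcal L_2$ has the form $\tilde GQq$ with $q\in\mathcal L_2$.

Let $v\in\mathcal G_{\tilde P}$ and $T>0$. Write $v=\tilde G\tilde q$ with $\tilde q\in\mathcal L_{2e}$, and choose $q\in\mathcal L_2$ with $\tilde GQq=\tilde G\Gamma_T\tilde q$. For $x=Gq$,

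$$\|v-x\|_T=\|Eq\|_T\le r'\|q\|_T.$$

Suppose that $\hat x=G\hat q$, with $\hat q\in\mathcal L_2$, agrees with $x$ on $[0,T]$. Causal invertibility of the upper block of $G$ gives $\Gamma_T\hat q=\Gamma_Tq$. Therefore $\|\hat x\|=\|\hat q\|\ge\|q\|_T$. Thus $|x|_{\mathcal G_P,T}\ge\|q\|_T$, which proves (3). Inverse graphs differ only by a permutation of coordinates. ∎

## Appendix B. Proof of Proposition 2

The delay in $P$ makes the loop well-posed. We have $|\psi|\le\lambda$ and $|\psi-1|\ge\lambda-1$. Put $\kappa=\lambda^2\mu^2/(1-\mu^2)$. The assumption $\epsilon\le1-2\mu$ gives

$$\mu^2\le\kappa\le(1-\mu^2)(1-\epsilon)^2.$$

Take any trajectory $x=(u,Pu)$, $y=(Cv,v)$. Let $A(t)$ be the indicator of $|u(t)-1|<\epsilon$, with $A(t)=0$ for $t<0$. Let $B(t)$ be the indicator of $|v(t)-\lambda|<\epsilon$. We claim that at each time $t$,

$$|u-Cv|^2-\mu^2|u|^2\ge\kappa\big(A(t)-B(t)\big), \tag{17}$$

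$$|Pu-v|^2-\mu^2|Pu|^2\ge\kappa\big(B(t)-A(t-1)\big). \tag{18}$$

For (17) there are three cases.

- If $B(t)=0$, then $Cv=0$, and the left side is $(1-\mu^2)|u|^2\ge\kappa A(t)$.
- If $A(t)=B(t)=1$, then $|u-Cv|\ge\lambda-1-\epsilon=\mu(1+\epsilon)\ge\mu|u|$.
- If $A(t)=0$ and $B(t)=1$, minimizing over $u$ bounds the left side below by $-\mu^2|Cv|^2/(1-\mu^2)\ge-\kappa$.

For (18) there are also three cases.

- If $A(t-1)=0$, then $Pu=0$, and $v^2\ge\kappa B(t)$ because $\lambda-\epsilon>1\geq\kappa$.
- If $A(t-1)=B(t)=1$, then $|Pu-v|\ge\lambda-\epsilon-1\ge\mu\ge\mu|Pu|$.
- If $A(t-1)=1$ and $B(t)=0$, the left side is at least $-\mu^2\ge-\kappa$.

Adding (17) and (18) and integrating gives

$$\|x-y\|_T^2-\mu^2\|x\|_T^2\ge\kappa\int_{T-1}^TA(t)\,dt\ge0.$$

So the loop is stable and $\beta_0\ge\mu$.

Finally, suppose that the input $x-y$ vanishes after time $t$. From then on $v=Pu\in[0,1]$, so $u=Cv=0$. The loop is therefore at rest from time $t+1$. By time invariance, the left side of (2) is zero for $\tau=t+1$, so the loop is recurrent. ∎
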